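\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Assump}[Th]{Assumption}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Optimistic policy iteration with a variable $\lambda$]{How Far $\lambda$ May Vary in Optimistic Policy Iteration for the Stochastic Shortest Path Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Synchronous optimistic policy iteration with $TD(\lambda)$ evaluation is known to converge for each constant $\lambda\in[0,1]$ when all policies are proper. We show that it can fail with the usual state-dependent $\lambda$, even if $\lambda$ takes only two prescribed and arbitrarily close values. For problems with contraction modulus $\beta$, the largest safe deviation from a given $\lambda$ is of exact order $\sqrt{1-\beta}$ if $\lambda<1$, and of exact order $1-\beta$ if $\lambda=1$. If $\lambda$ is read at the state being left instead of the state being entered, the algorithm always converges.
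\end{abstract}

\maketitle

\section{Introduction}
We study a stochastic shortest path problem with states $S=\{1,\dots,n\}$ and a terminal state $0$, which is absorbing and has no cost. At state $i$, an action $u$ from a finite set $U(i)$ costs $g(i,u)$ and leads to $j\in S\cup\{0\}$ with probability $p_{i,j}(u)$. A policy $\mu$ selects one action at each state. We write $g_\mu$ for its cost vector and $P_\mu$ for its transition matrix on $S$. The policy is proper if it reaches $0$ almost surely from each state.

\begin{Assump}\label{proper}
All policies are proper.
\end{Assump}

Let $J^\mu$ be the expected total cost of $\mu$, and let $J^*=\min_\mu J^\mu$. Minima and inequalities of vectors are taken by components. The dynamic programming operators are
$$
T_\mu J=g_\mu+P_\mu J,\qquad TJ=\min_\mu T_\mu J,
$$
and $\mu$ is greedy for $J$ if $T_\mu J=TJ$. We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm. For a positive vector $\xi$, we put $\|J\|_\xi=\max_i|J(i)|/\xi(i)$.

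By \cite[Proposition 2.2]{BT96}, Assumption~\ref{proper} provides a positive vector $\xi$ and a number $\beta\in[0,1)$ with
\begin{equation}\label{modulus}
P_\mu\xi\leq\beta\xi,\qquad\forall\mu.
\end{equation}
We then say that the problem has \emph{modulus} $\beta$. Conversely, \eqref{modulus} implies Assumption~\ref{proper}. The operators $T_\mu$ and $T$ are monotone $\beta$-contractions in $\|\cdot\|_\xi$, with fixed points $J^\mu$ and $J^*$, and a policy is optimal exactly when it is greedy for $J^*$.

Optimistic policy iteration keeps an estimate of $J^*$. In the synchronous version, it simulates the current greedy policy once from each state and moves the estimate a small step toward the observed $\lambda$-returns. Tsitsiklis \cite{Ts02} proved convergence for discounted problems. Chen \cite{Ch18} proved it under Assumption~\ref{proper} for every fixed $\lambda\in[0,1]$; see also Liu \cite{Liu21}. Since every constant is safe, one may hope to let $\lambda$ depend on the state. This is a standard extension of $TD(\lambda)$ \cite[Section 12.8]{SB18}, used to balance bias and variance locally \cite{WW16,YMS18}, and it does no harm to the tabular evaluation of a fixed policy. Control with variable traces has been studied for action values in \cite{MSHB16,DWAM23}. The stochastic convergence theorem of \cite{MSHB16} assumes that two transition operators commute asymptotically, and the control theorem of \cite{DWAM23} concerns exact operator iterations.

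The closest negative results rely on unequal update frequencies. They include \cite[Example 5.12]{BT96}, Chen's attracting cycle for Monte Carlo evaluation with a fixed nonuniform starting distribution \cite{Ch26}, and the action-value examples of Oliviers and Vinnicombe \cite{OV26}. In the algorithm considered here, all states are updated at every iteration with the same stepsize.

In Section~2, we show that the theorem of \cite{Ch18} does not extend to any two distinct values of $\lambda$. For example, it fails for the values $0.8$ and $0.9$ on a problem of modulus $0.999$. In Section~3, we prove convergence results that match this example. For each fixed $\lambda<1$, the tolerated deviation is $\Theta(\sqrt{1-\beta})$ as $\beta\to1$, which is much larger than the order $1-\beta$ given by adapting the residual argument of \cite{Ts02,Ch18}. For $\lambda=1$, it is $\Theta(1-\beta)$. We also show that shifting the index of $\lambda$ by one step restores convergence, with no restriction on its values.

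\section{Optimistic policy iteration with a state-dependent $\lambda$}
We begin by specifying the algorithm. A \emph{trace rule} assigns a number $\lambda(i,u,j)\in[0,1]$ to each $i,j\in S$ and $u\in U(i)$. It is an \emph{arrival rule} if $\lambda(i,u,j)=\lambda(j)$, and a \emph{departure rule} if $\lambda(i,u,j)=\lambda(i)$. The state-dependent $\lambda$-return of \cite{SB18,WW16} is the one given by an arrival rule.

Let $J_0$ be a given vector. At iteration $t$, let $\mu_t$ be greedy for $J_t$, with ties resolved by a fixed ordering of the actions. From each state $i$, simulate a fresh trajectory $i=i_0,i_1,\dots,i_\tau=0$ under $\mu_t$, independently for different $i$. With $u_k=\mu_t(i_k)$ and $J_t(0)=0$, set
\begin{equation}\label{update}
\begin{aligned}
J_{t+1}(i)&=J_t(i)+\gamma_t\sum_{k=0}^{\tau-1}\Bigl(\prod_{l=0}^{k-1}\lambda(i_l,u_l,i_{l+1})\Bigr)d_k,\\
d_k&=g(i_k,u_k)+J_t(i_{k+1})-J_t(i_k).
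\end{aligned}
\end{equation}
The stepsizes are deterministic and satisfy
\begin{equation}\label{steps}
0<\gamma_t\leq1,\qquad\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2<\infty.
\end{equation}
For a constant rule, this is the algorithm of \cite[Theorem 3.1]{Ch18}.

Let $A_\mu$ be the matrix with entries $p_{i,j}(\mu(i))\lambda(i,\mu(i),j)$, and let $D_\mu J$ be the unique solution of
\begin{equation}\label{drift}
D_\mu J=T_\mu J-J+A_\mu D_\mu J.
\end{equation}
Let $\mathcal F_t$ be the history before the simulations of iteration $t$. By Lemma~\ref{lmnoise},
\begin{equation}\label{sa}
J_{t+1}=J_t+\gamma_t(D_{\mu_t}J_t+\omega_t),\qquad E[\omega_t\mid\mathcal F_t]=0.
\end{equation}

Our main result is the following.

\begin{Th}\label{main}
Let $0\leq a<b\leq1$ and $\bar\lambda=(a+b)/2$, and let $\beta\in(0,1)$ satisfy
\begin{equation}\label{failure}
\beta(b-a)>4\sqrt{(1-\beta^2)(1-\bar\lambda^2\beta^2)}.
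\end{equation}
There are a finite problem of modulus $\beta$ and an arrival rule with values in $\{a,b\}$ for which the event
$$
\mathcal E=\{J_t\text{ has no limit, and $\mu_t$ is optimal for only finitely many $t$}\}
$$
has the following properties.
\begin{enumerate}
\item[(a)] $P(\mathcal E)>0$ for every $J_0$ and all stepsizes satisfying \eqref{steps}.
\item[(b)] There are an initial vector and a constant $C$ such that $P(\mathcal E)\geq1-C\sum_t\gamma_t^2$ for all stepsizes satisfying \eqref{steps}.
\end{enumerate}
\end{Th}

For any $a<b$, condition \eqref{failure} holds once $\beta$ is close enough to $1$.

The construction uses two copies of each state, which differ only in their value of $\lambda$. Their estimates become equal, so the greedy rule is indifferent to how an action divides its probability between them. The mean update does depend on this division. A small perturbation of the actions can therefore make the greedy rule choose the traces as a feedback control. We use that control to sustain a wave travelling around a ring of states.

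We first fix the constants. Put $\delta=b-a$. By continuity, \eqref{failure} still holds with $\beta$ replaced by some $\rho\in(0,\beta)$. Choose $m\geq3$ such that $\rho'=\rho/\cos(\pi/m)<\beta$, and let
$$
\eta=\frac{\beta-\rho'}2,\qquad\beta_0=\rho'+\eta<\beta,\qquad
\kappa=\frac1\rho-\rho,\qquad
\nu=\frac{\sqrt{1-\rho^2}}{\rho\sqrt{1-\bar\lambda^2\rho^2}}.
$$
Since $\kappa/\nu=\sqrt{(1-\rho^2)(1-\bar\lambda^2\rho^2)}$, the choice of $\rho$ gives
\begin{equation}\label{budget}
4\kappa\leq\delta\rho\nu.
\end{equation}
We also have $1+\nu^2=\rho^{-2}+(\bar\lambda\rho\nu)^2$. Sinusoids of equal amplitude differ by a shift, so there is an angle $\psi$ with
\begin{equation}\label{shift}
\cos(\chi-\psi)-\nu\sin(\chi-\psi)=\rho^{-1}\cos\chi-\bar\lambda\rho\nu\sin\chi,\qquad\forall\chi.
\end{equation}
For $j=1,\dots,m$, let $\theta_j=2\pi j/m$ and $\vartheta_j=\theta_j-\psi$. The wave and its intended velocity are the vectors in $\mathbb R^m$ given by
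$$
X_j(s)=\cos(s-\theta_j),\qquad V(s)=\nu X'(s).
$$

The regular polygon with vertices $\rho'(\cos\theta_j,\sin\theta_j)$ contains the circle of radius $\rho$ about the origin. Hence, for each angle $\vartheta$, we can choose a nonnegative row vector $B(\vartheta)$ with sum $\rho'$ such that
\begin{equation}\label{bary}
B(\vartheta)X(s)=\rho\cos(s-\vartheta),\qquad\forall s.
\end{equation}
For an angle $\alpha$, let $q^\alpha$ be the row vector with entries $\frac\eta m\bigl(1-\frac12\cos(\alpha-\theta_j)\bigr)$. Writing $\chi=\alpha-\vartheta_i$, define row $i$ of an $m\times m$ matrix $P^\alpha$ by
$$
P_i^\alpha=q^\alpha+
\begin{cases}
B(\vartheta_i),&\cos\chi\leq0,\\[2pt]
\frac{1+\sin\chi}2B(\alpha-\frac\pi2)+\frac{1-\sin\chi}2B(\alpha+\frac\pi2),&\cos\chi>0,
\end{cases}
$$
and put
$$
c_i^\alpha=\rho\max\{\cos\chi,0\}+\frac\eta4,\qquad g_i^\alpha=c_i^\alpha-\kappa.
$$
The entries of $P^\alpha$ are at least $\eta/(2m)$, its rows sum to $\beta_0$, and $\eta/4\leq c_i^\alpha\leq1$.

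Four lemmas lead to the proof of Theorem~\ref{main}. The first shows that $\alpha=s$ is the cheapest choice at the point $X(s)$.

\begin{Lemma}\label{lmphase}
For all $i$, $\alpha$ and $s$,
\begin{equation}\label{phase}
g_i^\alpha+P_i^\alpha X(s)=\rho\cos(s-\vartheta_i)-\kappa+c_i^\alpha\bigl(1-\cos(s-\alpha)\bigr).
\end{equation}
\end{Lemma}
\begin{proof}
Since $m\geq3$, we have $q^\alpha X(s)=-\frac\eta4\cos(s-\alpha)$. Together with \eqref{bary}, this settles the case $\cos\chi\leq0$. If $\cos\chi>0$, then \eqref{bary} gives
$$
(P_i^\alpha-q^\alpha)X(s)=-\rho\sin\chi\sin(s-\alpha)
=\rho\cos(s-\vartheta_i)-\rho\cos\chi\cos(s-\alpha),
$$
and \eqref{phase} follows again.
\end{proof}

The second lemma shows that traces in $[a,b]$ can produce every velocity near $V(\alpha)$. Equation \eqref{control} below has the same form as \eqref{drift}.

\begin{Lemma}\label{lmcontrol}
Let $k_0=\delta\eta\nu/24$. For every $\alpha$ and every $v\in\mathbb R^m$ with $\|v-V(\alpha)\|\leq k_0$, there are numbers $\Lambda_{ij}\in[a,b]$ such that
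\begin{equation}\label{control}
v_i=g_i^\alpha+P_i^\alpha X(\alpha)-X_i(\alpha)+\sum_{j=1}^mP_{ij}^\alpha\Lambda_{ij}v_j,\qquad\forall i.
\end{equation}
\end{Lemma}
\begin{proof}
Fix $i$ and put $\chi=\alpha-\vartheta_i$. Let $|v|$ denote the vector of absolute values, and let
$$
F(v)=X_i(\alpha)+v_i-g_i^\alpha-P_i^\alpha X(\alpha)-\bar\lambda P_i^\alpha v.
$$
As the $\Lambda_{ij}$ range over $[a,b]$, the sum in \eqref{control} fills the interval with center $\bar\lambda P_i^\alpha v$ and radius $\frac\delta2P_i^\alpha|v|$. We must therefore show that $|F(v)|\leq\frac\delta2P_i^\alpha|v|$.

Evaluating \eqref{phase} and its derivative at $s=\alpha$ gives
$$
g_i^\alpha+P_i^\alpha X(\alpha)=\rho\cos\chi-\kappa,\qquad P_i^\alpha V(\alpha)=-\rho\nu\sin\chi.
$$
Since $\alpha-\theta_i=\chi-\psi$, the number $X_i(\alpha)+V_i(\alpha)$ is the left side of \eqref{shift}. Thus
$$
F(V(\alpha))=\kappa(1+\cos\chi).
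$$

Differentiating \eqref{bary} shows that $B(\vartheta)|V(\alpha)|\geq\rho\nu|\sin(\alpha-\vartheta)|$. Hence $(P_i^\alpha-q^\alpha)|V(\alpha)|$ is at least $\rho\nu$ if $\cos\chi>0$. If $\cos\chi\leq0$, it is at least
$$
\rho\nu|\sin\chi|\geq\rho\nu\sin^2\chi\geq\rho\nu(1+\cos\chi).
$$
Moreover, $q^\alpha|V(\alpha)|\geq\frac{\eta\nu}{2m}\sum_j\sin^2(\alpha-\theta_j)=\eta\nu/4$. In both cases, \eqref{budget} yields
$$
\frac\delta2P_i^\alpha|V(\alpha)|\geq\frac{\delta\rho\nu}4(1+\cos\chi)+\frac{\delta\eta\nu}8\geq|F(V(\alpha))|+3k_0.
$$
Replacing $V(\alpha)$ by $v$ changes $F$ by at most $2k_0$, and changes the left side by at most $k_0/2$. This proves the required inequality.
\end{proof}

We can now define the problem. The set $\Gamma=\{X(s):s\in\mathbb R\}$ is a Euclidean circle of radius $\sqrt{m/2}>1$. A point $x$ within Euclidean distance $1/2$ of $\Gamma$ has a unique nearest point $X(s(x))$ on $\Gamma$. On this neighborhood, the map
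$$
N(x)=x-X(s(x))
$$
is smooth and Lipschitz, it is orthogonal to $V(s(x))$, and it is the gradient of $\frac12\dist(x,\Gamma)^2$. Let $\epsilon\in(0,1/2)$ be small. For the rest of this section, the constants in $O(\cdot)$ may depend on the quantities fixed above, but not on $\epsilon$. On the tube $\Gamma_\epsilon=\{x:\dist(x,\Gamma)\leq\epsilon\}$, define
$$
W(x)=V(s(x))-\frac{k_0}\epsilon N(x).
$$
This vector field rotates along $\Gamma$ and attracts toward it.

The states are the $2m$ \emph{ring states} $(i,\ell)$, with $1\leq i\leq m$ and $\ell\in\{a,b\}$, and two further states $\oplus$ and $\ominus$. The arrival rule is
$$
\lambda((i,\ell))=\ell,\qquad\lambda(\oplus)=\lambda(\ominus)=a.
$$
The states $\oplus$ and $\ominus$ have one action each, which terminates at once with cost $L$ and $-L$, respectively, where $L=\kappa+5$. They are needed only to reach the wave from an arbitrary $J_0$.

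Choose a finite set $\mathcal A$ of angles that has an element within $\epsilon$ of every angle. Choose a finite set $Y\subset\Gamma_\epsilon$ that has an element within Euclidean distance $\epsilon^2$ of every point of $\Gamma_\epsilon$. All ring states have the same ordered action set $\mathcal A\times Y$. For the action $(\alpha,y)$, let $\Lambda_{ij}$ be given by Lemma~\ref{lmcontrol} for the vector
\begin{equation}\label{vay}
v=V(\alpha)-\frac{k_0}\epsilon N(y),
\end{equation}
and put $\widetilde P_{ij}=P_{ij}^\alpha-2\epsilon y_j$. At both $(i,a)$ and $(i,b)$, this action costs $g_i^\alpha+\epsilon\|y\|_2^2$. It leads to $(j,a)$ and $(j,b)$ with respective probabilities
$$
\widetilde P_{ij}\,\frac{b-\Lambda_{ij}}{b-a}
\qquad\text{and}\qquad
\widetilde P_{ij}\,\frac{\Lambda_{ij}-a}{b-a},
$$
to each of $\oplus$ and $\ominus$ with probability $\epsilon$, and to $0$ otherwise. Given a move to one of the copies of $j$, the mean trace is $\Lambda_{ij}$. For small $\epsilon$, the probabilities are nonnegative, and the probability of not terminating is $\beta_0+O(\epsilon)\leq\beta$. The problem therefore has modulus $\beta$, with $\xi$ constant.

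To a vector $J$, we associate $x,\Delta\in\mathbb R^m$ by $x_i=J(i,a)$ and $\Delta_i=J(i,b)-J(i,a)$. Let $\Omega$ be the bounded set of vectors $J$ with
$$
\dist(x,\Gamma)<\epsilon,\qquad\|\Delta\|_2<\epsilon^5,\qquad|J(\oplus)-L|\leq1,\qquad|J(\ominus)+L|\leq1.
$$

\begin{Lemma}\label{lmfield}
If $\epsilon$ is small enough, then for every $J\in\Omega$ the policy $\mu$ selected at $J$ is not optimal. Moreover, uniformly in $J\in\Omega$ and $i$,
\begin{equation}\label{field}
(D_\mu J)(i,a)=W_i(x)+O(\sqrt\epsilon),\qquad
(D_\mu J)(i,b)-(D_\mu J)(i,a)=-\Delta_i.
\end{equation}
\end{Lemma}
\begin{proof}
The two copies of $i$ have identical actions in the same order, so $\mu$ selects the same action $(\alpha,y)$ at both. Subtracting the two corresponding rows of \eqref{drift} gives the second identity in \eqref{field}.

Up to a term that does not depend on the action, the quantity minimized by $(\alpha,y)$ is
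$$
g_i^\alpha+P_i^\alpha x+\epsilon\|y-x\|_2^2+\sum_j\widetilde P_{ij}\frac{\Lambda_{ij}-a}{b-a}\Delta_j.
$$
The last sum has absolute value at most $\epsilon^5$. Let $s=s(x)$. Compare $(\alpha,y)$ with $(\alpha',y)$, where $\alpha'\in\mathcal A$ is nearest to $s$. Lemma~\ref{lmphase} and $\|x-X(s)\|\leq\epsilon$ give
$$
\frac\eta4\bigl(1-\cos(s-\alpha)\bigr)\leq\frac{\epsilon^2}2+2\epsilon+2\epsilon^5,
$$
so $\alpha=s+O(\sqrt\epsilon)$ modulo $2\pi$. Comparison with $(\alpha,y')$, where $y'\in Y$ is nearest to $x$, gives $\epsilon\|y-x\|_2^2\leq3\epsilon^5$. Since $N$ is Lipschitz, the vector $v$ in \eqref{vay} satisfies $v=W(x)+O(\sqrt\epsilon)$. We also have $x=X(\alpha)+O(\sqrt\epsilon)$.

Let $\widehat W$ equal $W_j(x)$ at both copies of $j$, and $0$ at $\oplus$ and $\ominus$. Then $(A_\mu\widehat W)(i,\ell)=\sum_j\widetilde P_{ij}\Lambda_{ij}W_j(x)$. As $W=O(1)$, equation \eqref{control} implies
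$$
\widehat W(i,\ell)=(T_\mu J-J+A_\mu\widehat W)(i,\ell)+O(\sqrt\epsilon).
$$
By \eqref{drift}, the vector $z=D_\mu J-\widehat W$ satisfies $z=A_\mu z+O(\sqrt\epsilon)$ at every ring state. Its components at $\oplus$ and $\ominus$ are at most $1$ in absolute value and enter these equations with weights at most $\epsilon$. Hence the maximum $Z$ of $|z|$ over the ring states satisfies $Z\leq\beta Z+O(\sqrt\epsilon)$. This proves \eqref{field}.

To see that $\mu$ is not optimal, let $\bar J$ equal $(\eta/4-\kappa)/(1-\beta_0)$ at the ring states, $L$ at $\oplus$, and $-L$ at $\ominus$. For any policy $\mu'$ that uses $(\alpha',y')$ at $(i,\ell)$,
\begin{equation}\label{gap}
(T_{\mu'}\bar J-\bar J)(i,\ell)=\rho\max\{\cos(\alpha'-\vartheta_i),0\}+O(\epsilon).
\end{equation}
Thus $T\bar J-\bar J=O(\epsilon)$ and $J^*=\bar J+O(\epsilon)$, so \eqref{gap} also holds with $J^*$ in place of $\bar J$. Some $i$ has $\cos(s-\vartheta_i)\geq\cos(\pi/m)\geq1/2$. For this $i$,
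$$
(T_\mu J^*-J^*)(i,a)\geq\rho/2-O(\sqrt\epsilon)>0.\qedhere
$$
\end{proof}

Let $\varphi$ be a nondecreasing $C^2$ function that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1,\infty)$, and put
$$
\Theta(J)=\varphi\bigl(\epsilon^{-2}\dist(x,\Gamma)^2\bigr)+\epsilon^{-10}\|\Delta\|_2^2.
$$
The last lemma is a trapping estimate of a standard kind; compare \cite{FR10,Ch26}.

\begin{Lemma}\label{lmtrap}
For each sufficiently small $\epsilon$, there is a constant $C$, independent of the stepsizes, such that for every $t_0$, on the event $\{J_{t_0}\in\Omega\}$,
$$
P(J_t\notin\Omega\text{ for some }t>t_0\mid\mathcal F_{t_0})\leq\Theta(J_{t_0})+C\sum_{t\geq t_0}\gamma_t^2.
$$
\end{Lemma}
\begin{proof}
Let $J\in\Omega$, and let $\mu$ be selected at $J$. If $\|N(x)\|_2\geq\epsilon/2$, then \eqref{field} gives
$$
\bigl\langle N(x),(D_\mu J)(\cdot,a)\bigr\rangle\leq\|N(x)\|_2\bigl(-k_0/2+O(\sqrt\epsilon)\bigr)\leq0.
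$$
Otherwise, the first term of $\Theta$ has zero gradient. The derivative of the second term in the direction $D_\mu J$ is $-2\epsilon^{-10}\|\Delta\|_2^2$. Hence $\langle\nabla\Theta(J),D_\mu J\rangle\leq0$.

The function $\Theta$ is $C^2$ with bounded Hessian on the whole space. On $\Omega$, the mean update and the conditional variance of the noise are bounded, by Lemma~\ref{lmnoise}. Taylor's formula and \eqref{sa} therefore give
$$
E[\Theta(J_{t+1})\mid\mathcal F_t]\leq\Theta(J_t)+C\gamma_t^2\qquad\text{on }\{J_t\in\Omega\}.
$$
Since $J_{t+1}(\oplus)=(1-\gamma_t)J_t(\oplus)+\gamma_tL$, and similarly for $\ominus$, the last two conditions defining $\Omega$ are preserved. Thus $\Theta\geq1$ at the first exit from $\Omega$. As $\Theta\geq0$, summing the preceding inequality up to the exit time proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We first show that $\mathcal E$ occurs almost surely on the event that $J_t\in\Omega$ for all large $t$. The statement about $\mu_t$ follows from Lemma~\ref{lmfield}. Suppose that $J_t$ converges, and let $\bar x\in\Gamma_\epsilon$ be the limit of $x_t=J_t(\cdot,a)$. By orthogonality, $\|W(\bar x)\|_2^2\geq\nu^2m/2$. For small $\epsilon$, \eqref{field} then gives
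$$
\bigl\langle W(\bar x),(D_{\mu_t}J_t)(\cdot,a)\bigr\rangle\geq\nu^2m/4
$$
for all large $t$. The series $\sum_t\gamma_t\omega_t$ converges almost surely by Lemma~\ref{lmnoise}, while $\sum_t\gamma_t=\infty$. Hence $\langle W(\bar x),x_t\rangle\to\infty$, a contradiction. We now fix $\epsilon$ small enough for this argument and for the lemmas above.

Let $J^\circ$ equal $X_i(0)$ at both copies of $i$, $L$ at $\oplus$, and $-L$ at $\ominus$. This vector is interior to $\Omega$, and $\Theta(J^\circ)=0$. Part (b) follows from Lemma~\ref{lmtrap} with $J_0=J^\circ$.

For (a), let $J_0$ be arbitrary. The values $J_t(\oplus)$ and $J_t(\ominus)$ are deterministic and tend to $L$ and $-L$. They are within $1$ of these limits from some time $t_1$ onward. Fix a history up to $t_1$ that has positive probability. For $t\geq t_1$, the trajectory $(i,\ell),\oplus,0$ moves $J_t(i,\ell)$ a fraction $\gamma_t$ of the way to
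$$
g((i,\ell),\mu_t(i,\ell))+(1-a)J_t(\oplus)+aL.
$$
This number lies in $[2,2L]$, because the costs at ring states have absolute value at most $\kappa+2$ for small $\epsilon$. The trajectory through $\ominus$ gives a number in $[-2L,-2]$ instead.

Continue the history by prescribing the trajectory through $\oplus$ when $J_t(i,\ell)\leq X_i(0)$, and the one through $\ominus$ otherwise. Since $|X_i(0)|\leq1$, the distance $\sigma_t=|J_t(i,\ell)-X_i(0)|$ then satisfies
$$
\sigma_{t+1}\leq\max\{\sigma_t-\gamma_t,\ (2L+1)\gamma_t\}.
$$
By \eqref{steps}, $\sigma_t\to0$, so $J_t\to J^\circ$ along this history. Each finite part of the history has positive probability. For a large $t_0$, we therefore have, with positive probability, $J_{t_0}\in\Omega$ and $\Theta(J_{t_0})+C\sum_{t\geq t_0}\gamma_t^2\leq1/2$. Lemma~\ref{lmtrap} completes the proof.
\end{proof}

\section{Optimistic policy iteration with traces of small spread}
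We now return to an arbitrary problem of modulus $\beta$ and an arbitrary trace rule. Let $a_i$ and $b_i$ be the minimum and maximum of $\lambda(i,u,j)$ over $u$ and $j$. In this section, we write
$$
b=\max_ib_i,\qquad\delta=\max_i(b_i-a_i),
$$
and we call $\delta$ the \emph{spread} of the rule. A departure rule has spread $0$.

\begin{Th}\label{main2}
Suppose that at least one of the following conditions holds:
\begin{align}
\beta\delta&<1-\beta,\label{cond1}\\
3\beta\delta&<(1-\beta b)^2\sqrt{1-\beta}.\label{cond2}
\end{align}
Then, for every $J_0$ and all stepsizes satisfying \eqref{steps}, the iteration \eqref{update} converges almost surely to $J^*$. In particular, this holds for every departure rule.
\end{Th}

By Lemma~\ref{lmpath}, almost surely every limit point of the bounded sequence $J_t$ is the value at time $0$ of a \emph{limit path}. By this we mean a bounded Lipschitz function $x:\mathbb R\to\mathbb R^n$ such that, for almost every $s$, some probability vector $(\pi_\mu)$ supported on the policies greedy for $x(s)$ satisfies
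\begin{equation}\label{path}
x'=\sum_\mu\pi_\mu D_\mu x,\qquad(Tx)'\leq\sum_\mu\pi_\mu P_\mu D_\mu x.
\end{equation}
It is thus enough to prove that every limit path is identically $J^*$. We use the following elementary fact: if a bounded Lipschitz function $p$ on $\mathbb R$ satisfies $p'+p\leq c$ almost everywhere, then $p\leq c$.

The first lemma adapts the one-sided residual argument of \cite{Ts02,Ch18}.

\begin{Lemma}\label{lmlinear}
Under \eqref{cond1}, every limit path is identically $J^*$.
\end{Lemma}
\begin{proof}
Put $r=Tx-x$. Let $M\geq0$ be the least number such that $D_\mu x(s)\leq M\xi$ for every $s$ and every $\mu$ greedy for $x(s)$. For such $\mu$, equation \eqref{drift} reads $D_\mu x=r+A_\mu D_\mu x$. Hence \eqref{path} gives
$$
r'+r\leq\sum_\mu\pi_\mu(P_\mu-A_\mu)D_\mu x.
$$
Row $i$ of $P_\mu-A_\mu$ is nonnegative and at most $1-a_i$ times row $i$ of $P_\mu$. It follows that $r(i)\leq(1-a_i)\beta M\xi(i)$ at all times. For greedy $\mu$, we obtain
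$$
(D_\mu x)(i)\leq(1-a_i+b_i)\beta M\xi(i)\leq(1+\delta)\beta M\xi(i).
$$
By \eqref{cond1}, $M=0$.

Consequently $Tx\leq x$, and iterating $T$ gives $x\geq J^*$. Also $D_\mu x\leq r$ for greedy $\mu$, so $x'+x\leq Tx$. With $M'=\sup_s\|x(s)-J^*\|_\xi$, this yields
$$
(x-J^*)'+(x-J^*)\leq\beta M'\xi.
$$
Thus $0\leq x-J^*\leq\beta M'\xi$, and $M'=0$.
\end{proof}

To reach spreads of order $\sqrt{1-\beta}$, we estimate the speed of a limit path. Let $\Lambda$ now denote the diagonal matrix with entries $\lambda_i=(a_i+b_i)/2$, and put
\begin{equation}\label{forcing}
\sigma=\operatorname*{ess\,sup}_s\|x'(s)\|_\xi,\qquad f=x'+x-Tx-\Lambda(Tx)'.
\end{equation}
The next lemma shows that $f$ is small relative to $\sigma$. Several policies may carry weight in \eqref{path} at the same time, and the inequality in \eqref{path} is what controls this case.

\begin{Lemma}\label{lmforcing}
If $\beta(b+\delta)<1$, then almost everywhere
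$$
\|f\|_\xi\leq\frac{\beta\delta\sigma}{1-\beta(b+\delta)}.
$$
\end{Lemma}
\begin{proof}
Fix a time at which $x$ and $Tx$ are differentiable, \eqref{path} holds, and $\|x'\|_\xi\leq\sigma$. All policies in this proof are greedy at that time. For such a policy, the nonnegative function $T_\mu x-Tx$ vanishes at that time, so
$$
(Tx)'=P_\mu x'.
$$
Put $z_\mu=D_\mu x-x'$ and $h_\mu=(A_\mu-\Lambda P_\mu)x'$. Then $\|h_\mu\|_\xi\leq\beta\delta\sigma/2$, and \eqref{drift} and \eqref{forcing} give
\begin{equation}\label{zeq}
z_\mu=A_\mu z_\mu+h_\mu-f.
\end{equation}
The two relations in \eqref{path} become
\begin{equation}\label{zavg}
\sum_\mu\pi_\mu z_\mu=0,\qquad\sum_\mu\pi_\mu P_\mu z_\mu\geq0.
\end{equation}

Let $z_\mu^+$ and $z_\mu^-$ be the positive and negative parts of $z_\mu$. Put $Z=\max_\mu\|z_\mu^+\|_\xi$ and $p_\pm=\sum_\mu\pi_\mu P_\mu z_\mu^\pm$. By \eqref{zavg}, $0\leq p_-\leq p_+\leq\beta Z\xi$. Therefore
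$$
-\beta\delta Z\xi(i)\leq a_ip_+(i)-b_ip_-(i)\leq\sum_\mu\pi_\mu(A_\mu z_\mu)(i)\leq\beta bZ\xi(i).
$$
Averaging \eqref{zeq} shows that $f=\sum_\mu\pi_\mu(A_\mu z_\mu+h_\mu)$, so
\begin{equation}\label{fbound}
-\beta\delta(Z+\sigma/2)\,\xi\leq f\leq\beta(bZ+\delta\sigma/2)\,\xi.
\end{equation}
Inserting the lower bound in \eqref{zeq}, we find $Z\leq\beta(b+\delta)Z+\beta\delta\sigma$, that is,
$$
Z\leq\frac{\beta\delta\sigma}{1-\beta(b+\delta)}.
$$
Since $\delta\leq b$, \eqref{fbound} gives $\|f\|_\xi\leq\beta bZ+\beta\delta\sigma/2$. The claim follows because $\beta b+\frac12\bigl(1-\beta(b+\delta)\bigr)\leq1$.
\end{proof}

\begin{Lemma}\label{lmroot}
Under \eqref{cond2}, every limit path is identically $J^*$.
\end{Lemma}
\begin{proof}
Condition \eqref{cond2} implies $1-\beta(b+\delta)\geq\frac23(1-\beta b)$. By Lemma~\ref{lmforcing},
$$
\phi:=\operatorname*{ess\,sup}_s\|f(s)\|_\xi\leq\frac{3\beta\delta\sigma}{2(1-\beta b)}.
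$$
Make the change of variable $y=x-\Lambda Tx$. By \eqref{forcing},
$$
u:=y'+y=(I-\Lambda)Tx+f.
$$
Let $\zeta(i)=(1-\beta\lambda_i)\xi(i)$. For any two times $s$ and $s'$,
$$
|x(s)(i)-x(s')(i)|\leq|y(s)(i)-y(s')(i)|+\beta\lambda_i\|x(s)-x(s')\|_\xi\,\xi(i).
$$
At an index $i$ where the norm on the right is attained, this gives
\begin{equation}\label{xy}
\|x(s)-x(s')\|_\xi\leq\|y(s)-y(s')\|_\zeta.
\end{equation}
Since $1-\lambda_i\leq1-\beta\lambda_i$, it follows that, for $s$ and $s'$ outside a null set,
$$
\|u(s)-u(s')\|_\zeta\leq\beta\|y(s)-y(s')\|_\zeta+\frac{2\phi}{1-\beta b}.
$$
Lemma~\ref{lmsmooth} and \eqref{xy} now yield
$$
\sigma\leq\frac{2\phi}{(1-\beta b)\sqrt{1-\beta}}\leq\frac{3\beta\delta}{(1-\beta b)^2\sqrt{1-\beta}}\,\sigma.
$$
By \eqref{cond2}, $\sigma=0$. Hence $x$ is constant and $f=0$, and \eqref{forcing} gives $x=Tx$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
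By Lemmas~\ref{lmnoise} and~\ref{lmpath}, almost surely $J_t$ is bounded and each of its limit points lies on a limit path. By Lemma~\ref{lmlinear} or Lemma~\ref{lmroot}, the only limit point is $J^*$. A departure rule satisfies \eqref{cond1} because its spread is $0$.
\end{proof}

We finish by combining the two theorems. Given $\lambda_0\in[0,1]$ and $\beta$, call $h\in[0,1]$ \emph{safe} if $J_t\to J^*$ almost surely for every problem of modulus $\beta$, every arrival rule with $\max_j|\lambda(j)-\lambda_0|\leq h$, every $J_0$, and all stepsizes satisfying \eqref{steps}. Let $R(\lambda_0,\beta)$ be the supremum of the safe values. The theorem of \cite{Ch18} says that $0$ is safe.

\begin{Cor}\label{radius}
Let $0.99\leq\beta<1$. If $0\leq\lambda_0\leq1-6\sqrt{1-\beta}$, then
$$
\frac{(1-\lambda_0)^2}{24}\sqrt{1-\beta}\leq R(\lambda_0,\beta)\leq6\sqrt{1-\beta}.
$$
At the Monte Carlo endpoint,
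$$
1-\beta\leq R(1,\beta)\leq35(1-\beta).
$$
\end{Cor}
\begin{proof}
For $h=(1-\lambda_0)^2\sqrt{1-\beta}/24$, every rule in question has $\delta\leq2h$ and $1-\beta b\geq(1-\lambda_0)/2$, so \eqref{cond2} holds. For the first upper bound, apply Theorem~\ref{main} to the values $\lambda_0$ and $\lambda_0+6\sqrt{1-\beta}$. Condition \eqref{failure} holds because $6\beta>4\sqrt2$.

For $\lambda_0=1$ and $h=1-\beta$, we have $\delta\leq h$, so \eqref{cond1} holds. For the last bound, apply Theorem~\ref{main} to the values $1-35(1-\beta)$ and $1$. Here $1-\bar\lambda^2\beta^2\leq2(1-\bar\lambda\beta)\leq37(1-\beta)$ and $1-\beta^2\leq2(1-\beta)$. Condition \eqref{failure} holds because $35\beta>4\sqrt{74}$.
\end{proof}

Corollary~\ref{radius} determines the order of $R(\lambda_0,\beta)$ as $\beta\to1$ for every fixed $\lambda_0\in[0,1]$. We have not determined the order when $\lambda_0$ and $\beta$ tend to $1$ together. The action sets in Theorem~\ref{main} are finite but very large, and we have not tried to reduce them.

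\appendix
\section{Auxiliary estimates}
The first two lemmas justify \eqref{sa} and the passage to limit paths. They follow the usual method of stochastic approximation with a discontinuous mean field \cite{BHS05}. The third lemma is the source of the square root in \eqref{cond2}.

\begin{Lemma}\label{lmnoise}
For every problem of modulus $\beta$ and every trace rule, \eqref{sa} holds with
$$
E[\|\omega_t\|^2\mid\mathcal F_t]\leq C_0(1+\|J_t\|^2),
$$
where $C_0$ depends only on the problem. Almost surely, $J_t$ is bounded and the series $\sum_t\gamma_t\omega_t$ and $\sum_t\gamma_tP_{\mu_t}\omega_t$ converge.
\end{Lemma}
\begin{proof}
By \eqref{modulus}, the termination time satisfies $P(\tau>k)\leq\beta^k\max_i\xi(i)/\min_i\xi(i)$ under every policy. The sum in \eqref{update} is at most $\tau(\max|g|+2\|J_t\|)$ in absolute value, which gives the moment bound. By the Markov property, its $k$th term, taken as $0$ when $k\geq\tau$, has conditional mean $\bigl(A_{\mu_t}^k(T_{\mu_t}J_t-J_t)\bigr)(i)$. Summing over $k$ gives \eqref{sa}.

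From \eqref{drift} and $T_\mu J-J=(P_\mu-I)(J-J^\mu)$, we obtain
$$
J+D_\mu J-J^\mu=(I-A_\mu)^{-1}(P_\mu-A_\mu)(J-J^\mu).
$$
Both matrices on the right are nonnegative, and $(P_\mu-A_\mu)\xi\leq\beta(I-A_\mu)\xi$. Hence $\|J+D_\mu J\|_\xi\leq\beta\|J\|_\xi+2\max_{\mu'}\|J^{\mu'}\|_\xi$. Proposition 4.7 of \cite{BT96} states that an iteration $J_{t+1}=(1-\gamma_t)J_t+\gamma_t(H_tJ_t+\omega_t)$ is almost surely bounded if \eqref{steps} holds, the noise satisfies the two conditions just proved, and $\|H_tJ_t\|_\xi\leq\beta\|J_t\|_\xi+K$ for constants $\beta<1$ and $K$. Thus $J_t$ is bounded almost surely. The two series are square-integrable martingales whose conditional variances have an almost surely finite sum, so they converge.
\end{proof}

\begin{Lemma}\label{lmpath}
Almost surely, every limit point of $J_t$ equals $x(0)$ for some limit path $x$.
\end{Lemma}
\begin{proof}
Fix an outcome for which the conclusions of Lemma~\ref{lmnoise} hold. Let $s_t=\sum_{l<t}\gamma_l$, and put $\bar J(s)=J_t$ and $\bar\mu(s)=\mu_t$ for $s_t\leq s<s_{t+1}$. Since $\mu_t$ is greedy,
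$$
TJ_{t+1}-TJ_t\leq T_{\mu_t}J_{t+1}-T_{\mu_t}J_t=\gamma_tP_{\mu_t}(D_{\mu_t}J_t+\omega_t).
$$
Summing \eqref{sa} and this inequality, we obtain
$$
\begin{aligned}
\bar J(s')-\bar J(s)&=\int_s^{s'}D_{\bar\mu(v)}\bar J(v)\,dv+o(1),\\
T\bar J(s')-T\bar J(s)&\leq\int_s^{s'}P_{\bar\mu(v)}D_{\bar\mu(v)}\bar J(v)\,dv+o(1)
\end{aligned}
$$
as $s\to\infty$, uniformly in $s'>s$. The integrands are bounded.

Suppose that $J_{t_k}$ converges, and extend $\bar J$ and $\bar\mu$ as constants to negative times. By the Arzel\`a--Ascoli theorem, along a subsequence, $\bar J(s_{t_k}+\cdot)$ converges locally uniformly to a bounded Lipschitz function $x$ with $x(0)=\lim_kJ_{t_k}$. Along a further subsequence, the indicator of $\{\bar\mu(s_{t_k}+\cdot)=\mu\}$ has a weak-$*$ limit $\pi_\mu$ in $L^\infty(\mathbb R)$ for each $\mu$. These limits are nonnegative and sum to $1$ almost everywhere.

If $\mu$ is not greedy for $x(s)$, its indicator vanishes on a fixed neighborhood of $s$ for all large $k$. Hence $\pi_\mu=0$ almost everywhere on that neighborhood. Passing to the limit in the two integral relations and differentiating gives \eqref{path}.
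\end{proof}

The final lemma is a version, for contractions and bounded paths on the whole line, of the $O(1/\sqrt t)$ asymptotic regularity estimate of Baillon and Bruck \cite{BB96} and its inexact form due to Bravo, Cominetti and Pavez-Sign\'e \cite{BCP19}. The idea of a recursive bound for the distance between two times comes from those papers.

\begin{Lemma}\label{lmsmooth}
Let $y:\mathbb R\to\mathbb R^n$ be bounded and Lipschitz, and let $u=y'+y$. Suppose that, for a norm $\|\cdot\|_*$, constants $\beta\in[0,1)$ and $c\geq0$, and all $s,s'$ outside a null set,
$$
\|u(s)-u(s')\|_*\leq\beta\|y(s)-y(s')\|_*+c.
$$
Then $\|y(s+h)-y(s)\|_*\leq ch/\sqrt{1-\beta}$ for all $s$ and all $h\geq0$.
\end{Lemma}
\begin{proof}
Since $y$ is bounded, $y(s)=\int_0^\infty e^{-v}u(s-v)\,dv$. Variation of constants then gives
$$
y(s+h)-y(s)=\int_0^h\int_0^\infty e^{-(h-t)-v}\bigl(u(s+t)-u(s-v)\bigr)\,dv\,dt.
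$$
The bounded continuous function $w(h)=\sup_s\|y(s+h)-y(s)\|_*$ therefore satisfies $w\leq\mathcal Kw$, where
$$
(\mathcal Kw)(h)=\int_0^h\int_0^\infty e^{-(h-t)-v}\bigl(\beta w(t+v)+c\bigr)\,dv\,dt.
$$
Let $\theta=\sqrt{1-\beta}$ and $\bar w(h)=c(1-e^{-\theta h})/\theta^2$. Using $\beta/(1+\theta)=1-\theta$, we compute
$$
\int_0^\infty e^{-v}\bigl(\beta\bar w(t+v)+c\bigr)\,dv
=\frac c{\theta^2}\bigl(1-(1-\theta)e^{-\theta t}\bigr)=\bar w'(t)+\bar w(t).
$$
As $\bar w(0)=0$, this shows that $\mathcal K\bar w=\bar w$. Hence $\sup(w-\bar w)^+\leq\beta\sup(w-\bar w)^+$, and so $w(h)\leq\bar w(h)\leq ch/\theta$.
\end{proof}

\end{document}
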